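# Exact Reactive Power Sharing Without Communication for Inverter-Based Resources Under Voltage Limits: The Case of Impedance Loads

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the voltages of inverter-based resources (IBRs) only have to stay within limits, their common level is a free variable. We ask whether this freedom can replace the communication network used for reactive power sharing. For islanded networks with constant-impedance loads and ideal clocks, we show that it can. Each IBR reads its reactive power setpoint from its own droop frequency through an oscillating curve, and applies a reset rule at its voltage limits. Voltages are contained at all times, and every steady state shares active and reactive power exactly. For the nonlinear lossy power flow with first-order droop, we prove convergence to exact sharing from all admissible initial voltages. This requires a monotonicity condition on the network, enough voltage slack, initial angles near synchrony, suitable gains, and a slow voltage loop. Two converse results for identical controllers explain the design. The curve must oscillate, and ours can be tuned to be asymptotically within a factor of two of the least possible variation. Every continuous local controller with a compact convex invariant state set has steady states whose sharing error is as large as that of droop.

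**Index Terms**—Decentralized control, inverter-based resources, reactive power sharing, voltage containment.

## I. Introduction

Droop-controlled IBRs share active power without exchanging data because they settle at one frequency. Their voltages differ, so the same mechanism fails for reactive power. The usual remedy is a communication network.

Abdolmaleki, Simpson-Porco, and Bergna-Diaz [1] give this remedy a clear form. A local integrator drives each IBR's reactive utilization ratio to a setpoint $\lambda_i$, a saturation keeps the voltage within limits, and a distributed optimizer makes the setpoints agree. They observe that the agreed setpoint behaves like a second frequency. They also show in simulation that the voltage level can be moved while sharing is kept.

These observations suggest a question. *Can the free voltage level be used to write the reactive setpoint into the first frequency, so that the optimizer and its communication network are not needed?*

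### A. Literature Review and Research Gaps

Exact reactive power sharing by consensus is analyzed in [2]. Its conflict with voltage regulation is explained in [3], which also records the view that local information appears insufficient for precise sharing together with voltage and frequency regulation. Recent designs, including those that enforce voltage limits in ac and dc networks, still exchange data [4]–[6].

Methods that reduce or avoid data exchange rely on another common signal. Tuladhar *et al.* [7] inject an additional ac signal whose frequency droops with reactive power; this is the closest earlier idea. He and Li [8] temporarily couple reactive power into the frequency droop, started by a synchronizing signal. Han *et al.* [9] also use synchronizing events. Zhong [10] requires every IBR to measure a common load voltage. The local $Q$–$\dot V$ droop of [11] reduces the sharing error without eliminating it.

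We know of no controller that gives exact active and reactive sharing on a general unknown network from terminal measurements alone, with no additional signal. We also know of no theorem that says what such a controller must look like.

Our design borrows three ideas. The integrator comes from [1], and a reactive setpoint that depends on active power is the watt–var mode of [12]. Representing two numbers by one through a folded curve goes back to Shannon [13], who also noted the topological obstruction to doing so continuously. Signalling through the plant is familiar from Witsenhausen [14].

### B. Contributions

***C1)*** We give a local controller all of whose steady states share both powers exactly within the voltage limits (Proposition 1).

***C2)*** Under a monotonicity condition and with a slow voltage loop, a stable steady state exists once the period of the curve is less than twice the voltage slack (Theorem 1). If the slack also exceeds a threshold set by the line losses, suitable gains give convergence from all admissible initial voltages and nearly synchronous angles (Theorem 2). One tuning serves all networks that satisfy the same bounds.

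***C3)*** For identical controllers on two-bus networks, we prove a lower bound on the oscillation of the curve (Theorem 3). We also prove that continuous controllers with a compact convex invariant state set cannot improve on the worst steady-state error of droop (Theorem 4).

Section II gives the model and Section III the controller. Section IV analyzes the closed loop, Section V proves the converse results, and Section VI works out an example.

## II. System Modeling and Power Sharing Definition

### A. Inverter-Based Network

We use the Kron-reduced model of [1], without linearizing it:
$$
\begin{aligned}
P_i&=\textstyle\sum_j V_iV_j(G_{ij}\cos\theta_{ij}+B_{ij}\sin\theta_{ij}),\\
Q_i&=\textstyle\sum_j V_iV_j(G_{ij}\sin\theta_{ij}-B_{ij}\cos\theta_{ij}).
\end{aligned}\tag{1}
$$
The symmetric matrices $G$ and $B$ include the loads. Clocks are ideal, and current limits are not modeled. As in the stability analysis of [1], we neglect the frequency droop filter.

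The ratings $S_i$ are normalized so that $\sum_iS_i=1$. Put $p_i=P_i/S_i$, $q_i=Q_i/S_i$, and $x_i=\ln V_i$. The voltage limits define the box $\mathcal X=\prod_i[x_i^-,x_i^+]$, and $D=\max_i(x_i^+-x_i^-)$.

We use the inner product $\langle\phi,\psi\rangle=\sum_iS_i\phi_i\psi_i$ and its norm. The mean of $\phi$ is $\langle\phi\rangle=\langle1_n,\phi\rangle$, and $\tilde\phi=\phi-\langle\phi\rangle1_n$. The powers do not depend on $\langle\theta\rangle$, and they are homogeneous:
$$
(p,q)(\theta,x+c1_n)=e^{2c}(p,q)(\theta,x).\tag{2}
$$

**Assumption 1.** There are constants $\mu\in(0,1)$ and $r>0$, and a convex set $\Theta$ of zero-mean angle vectors, with the following properties.

(a) $|G_{ij}|,|B_{ij}|\le1/\mu$.

(b) On $\Theta\times\mathcal X$, for all zero-mean $\phi,\psi$, the Jacobians satisfy
$$
\langle\phi,p_\theta\phi+p_x\psi\rangle+\langle\psi,q_\theta\phi+q_x\psi\rangle\ge\mu(\|\phi\|^2+\|\psi\|^2).
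$$

(c) For each $x\in\mathcal X$ there is a zero-mean $\theta^s(x)$ with $p(\theta^s(x),x)=\Phi(x)1_n$ and $\Phi(x)\ge\mu$. The set $\Theta$ contains all zero-mean vectors within distance $2r$ of $\theta^s(x)$.

This assumption does not exclude large $R/X$ ratios. Consider a connected, unloaded network of resistive–inductive lines at a flat voltage profile. The conductance terms cancel in (b), leaving $V^2(\phi^\top L_B\phi+\psi^\top L_B\psi)$, where $L_B$ is the susceptance Laplacian. By continuity and the implicit function theorem, Assumption 1 holds for small dissipative loads and narrow limits around a common voltage.

We will add offsets $u$ to the frequency droop. By (b), the map $\theta\mapsto\tilde p(\theta,x)$ is strongly monotone on $\Theta$. Hence, for $\|u\|\le\mu r$, the equation
$$
p(\theta,x)+u=\Phi(x,u)1_n
$$
has a unique solution $\theta^s(x,u)\in\Theta$, and it lies within $r$ of $\theta^s(x)$. Write $q^s(x,u)=q(\theta^s(x,u),x)$; we omit $u$ when it is zero. By the implicit function theorem, $\theta^s$, $\Phi$, and $q^s$ are smooth. Their first and second derivatives are bounded in terms of $\mu$, the ratings, and $\mathcal X$.

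The *marginal loss factor* is
$$
\varrho=\max_{i,\;x\in\mathcal X}\big|S_i^{-1}\partial_{u_i}\Phi(x,0)-1\big|.
$$
It is zero for lossless lines, that is, for diagonal $G$, since $\langle p\rangle$ then does not depend on $\theta$.

### B. Power Sharing and Voltage Slack

**Definition 1.** An operating point achieves *exact sharing* if $p=\alpha_P1_n$ and $q=\alpha_Q1_n$ for some scalars $\alpha_P,\alpha_Q$.

By (2), exact sharing survives a common shift of the log-voltages.

**Assumption 2.** There is $x^\star\in\mathcal X$ with $q^s(x^\star)=q^\star1_n$. The interval $\{c:x^\star+c1_n\in\mathcal X\}$ has length $\sigma>0$, called the *slack*.

We center $x^\star$ so that this interval is $[-\sigma/2,\sigma/2]$, and put $p^\star=\Phi(x^\star)$. The controller does not know $x^\star$, $p^\star$, or $q^\star$.

## III. Proposed Controller

### A. Reading the Setpoint From the Frequency

IBR $i$ has an integrator state $v_i$ and a retreat variable $\ell_i\in[0,\delta]$. Its log-voltage $x_i$ is the projection of $v_i$ onto $[x_i^-+\ell_i,\;x_i^+-\ell_i]$, where $2\delta<\min_i(x_i^+-x_i^-)$. With the wind-up $w_i=v_i-x_i$ and the offset $u_i=\kappa w_i$, the controller is
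$$
\dot\theta_i=\omega_{\rm nom}-m\xi_i,\qquad \xi_i=p_i+u_i,\qquad \tau_v\dot v_i=g(\xi_i)-q_i,\tag{3}
$$
$$
g(\xi)=A\,\xi\,\sin\!\big(2\pi\ln|\xi|/h\big),\qquad g(0)=0.\tag{4}
$$
All parameters are positive and common to all IBRs. The function $g$ is globally Lipschitz, and $g(\xi_i)$ replaces the optimizer output $\lambda_i$ of [1].

Raising all log-voltages by $h/2$ raises $\ln\alpha_P$ by $h$, but leaves the ratio $\alpha_Q/\alpha_P$ required by the network unchanged. Meanwhile the commanded ratio $g(\alpha_P)/\alpha_P$ sweeps all of $[-A,A]$. The two ratios therefore agree at some voltage level. At that level, the frequency carries both setpoints.

### B. Retreat From the Voltage Limits

The nearest such level may lie outside the limits. Each IBR therefore has two modes.

- In *normal mode*, $\ell_i=0$ and $v_i=x_i\in(x_i^-,x_i^+)$. When $v_i$ reaches either limit, a retreat starts.
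- During a *retreat*, $\tau_v\dot\ell_i=\delta$. Whenever $|w_i|$ reaches $d$, the IBR resets $v_i\leftarrow x_i$. We call this a *full reset*.
- When $\ell_i$ reaches $\delta$, the IBR resets $v_i\leftarrow x_i$, then sets $\ell_i\leftarrow0$ and returns to normal mode.

The voltage is continuous through all these events. Since $\dot w_i$ is bounded and a complete retreat lasts $\tau_v$, events cannot accumulate. Solutions therefore exist for all time.

The mechanism is a stick–slip motion. Between resets, the steep curve $g$ holds the frequency almost fixed. A growing offset $u_i$ then forces the total active power down, and all voltages with it. A reset lets the frequency slip to another period of $g$.

## IV. Steady-State, Stability Analysis, and Gain Selection

### A. Steady State and Its Properties

A steady state has constant controller states and a common frequency.

**Proposition 1 (Steady-State Properties).** On every network (1), the controller has the following properties.

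1. **Voltage containment:** $x(t)\in\mathcal X$ at all times.
2. **Exact sharing:** every steady state achieves exact sharing, with $\alpha_Q=g(\alpha_P)$.
3. **Frequency:** the steady-state frequency is the usual droop value $\omega_{\rm nom}-m\alpha_P$.

*Proof.* Property 1 holds by construction. In a steady state no IBR is retreating, so $u=0$. Equal frequencies give $p_i=\alpha_P$, and $\dot v_i=0$ gives $q_i=g(\alpha_P)$. ∎

It remains to show that steady states exist and are reached.

### B. Stability Analysis

Primes denote derivatives in the slow time $s=t/\tau_v$, and $\varepsilon=1/(m\tau_v)$. Constants $C$ depend only on $n$, the ratings, $\mathcal X$, $\mu$, $r$, and $\delta$. Constants $K$ may also depend on $A,h,\kappa,d$, but not on $\varepsilon$. Define
$$
\Xi=\Phi(x,u),\qquad \eta=\tilde\theta-\theta^s(x,u),\qquad a=\langle v-x^\star\rangle .
$$

#### 1) Model Reduction

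**Lemma 1.** Let Assumption 1 hold, let $\kappa d\le\mu r/2$, and suppose that initially
$$
\|\tilde\theta-\theta^s(x)\|\le r.\tag{5}
$$
For small $\varepsilon$, (5) holds for all time. Between resets,
$$
v'=g(\Xi)1_n-q^s(x,u)+e,\tag{6}
$$
where $\|e\|\le K\|\eta\|$. Moreover, $\int_I\|e\|\le K\varepsilon(1+|I|)$ for every interval $I$.

*Proof.* We have $\varepsilon\tilde\theta'=-\tilde\xi$, and $x$ and $u$ move with speed at most $K$ between resets. The vector $\eta_0=\tilde\theta-\theta^s(x)$ is continuous, and Assumption 1(b) gives
$$
\|\eta_0\|'\le-(\mu\|\eta_0\|-\|u\|)/\varepsilon+K.
$$
For small $\varepsilon$ this is negative at $\|\eta_0\|=r$, which proves (5).

In the same way, $\|\eta\|'\le-\mu\|\eta\|/\varepsilon+K$ between resets. The vector $\eta$ is bounded, and $I$ contains at most $K(1+|I|)$ resets. Integration gives $\int_I\|\eta\|\le K\varepsilon(1+|I|)$. Finally, $\|e\|\le K\|\eta\|$ because $p$, $q$, and $g$ are Lipschitz. ∎

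We need two consequences of homogeneity. Put $X=\|\tilde x-\tilde x^\star\|$. The functions $\theta^s(x)$, $e^{-2\langle x\rangle}\Phi(x)$, and $e^{-2\langle x\rangle}q^s(x)$ have bounded derivatives that vanish in the direction $1_n$. Hence
$$
\big|\Phi(x)-p^\star e^{2\langle x-x^\star\rangle}\big|+\big\|q^s(x)-q^\star e^{2\langle x-x^\star\rangle}1_n\big\|\le CX.\tag{7}
$$

Next, integrate Assumption 1(b), applied to $e^{-2\langle x\rangle}(p,q)$, along the segment from $(\theta^s(x^\star),x^\star)$ to $(\theta^s(x),x)$. Since $\tilde p=0$ at both ends and $\tilde q=0$ at the first,
$$
\langle\tilde x-\tilde x^\star,q^s(x)\rangle\ge\mu_1X^2,\qquad \mu_1=\mu e^{-2D}.\tag{8}
$$

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $\varepsilon$ be small. While (5) holds and all IBRs are in normal mode, $Z=X+\sqrt\varepsilon\|\eta\|$ satisfies $Z'\le-\mu_1Z/2$. Moreover, $a'=f(a)+O(Z)$, where
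$$
f(a)=p^\star e^{2a}\Big[A\sin\frac{2\pi(\ln p^\star+2a)}{h}-\frac{q^\star}{p^\star}\Big].
$$

*Proof.* Here $u=0$ and $v=x$. The term $g(\Xi)1_n$ does not affect $\tilde x$, so (6) and (8) give
$$
X'\le-\mu_1X+K\|\eta\|.
$$
Since $\theta^s$ depends only on $\tilde x$, and $\|\tilde x'\|\le CX+K\|\eta\|$ by (7),
$$
\|\eta\|'\le-(\mu/\varepsilon-K)\|\eta\|+KX.
$$
Combining these inequalities gives the first claim for small $\varepsilon$. The second follows by taking the mean of (6) and using (7). ∎

#### 2) Local Stability

**Theorem 1 (Exponential Stability).** Let Assumptions 1 and 2 hold, with $A>|q^\star|/p^\star$ and $h<2\sigma$. For all sufficiently large $m\tau_v$, there is a steady state with exact sharing strictly inside the voltage limits. It is locally exponentially stable up to a common rotation of the angles.

*Proof.* The zeros of $f$ with negative slope are spaced $h/2<\sigma$ apart. One of them, $a_0$, therefore lies in $(-\sigma/2,\sigma/2)$. The point $x=x^\star+a_01_n$, $\tilde\theta=\theta^s(x^\star)$ is a steady state, and near it all IBRs are in normal mode. By Lemma 2, $Z$ decays exponentially and drives a scalar equation that is exponentially stable at $a_0$. ∎

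#### 3) Convergence From All Initial Voltages

**Theorem 2 (Convergence to Exact Sharing).** Fix the ratings, $\mathcal X$, $\mu$, $r$, and $\delta$. Choose $A$ sufficiently large, then $\kappa$ sufficiently large with $d=h=\kappa^{-2}$, and then $m\tau_v$ sufficiently large. Consider any network that satisfies Assumptions 1 and 2 and
$$
\sigma/2\ge\delta+\varrho D+\mu.\tag{9}
$$
From every initial controller state, and all initial angles satisfying (5), only finitely many retreats and resets occur. The solution converges, up to a common rotation, to an operating point in $\mathcal X$ with exact sharing.

The tuning does not depend on the individual network. The constants $\delta$ and $\mu$ may be taken as small as desired, so for lossless lines any positive slack is enough.

*Proof.* Note that $\|u\|\le1/\kappa$, and that (9) gives $\varrho<1/2$ because $\sigma\le D$. For large $\kappa$,
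$$
\mu/2\le\Xi\le C,\qquad |a|\le D,\qquad |\partial_{u_i}\Phi-S_i|\le S_i(\varrho+C/\kappa)\le\tfrac34S_i .\tag{10}
$$

*Step 1: The frequency measures the voltage level.* The pair $(v,\ell)$ ranges over the convex set
$$
0\le\ell_i\le\delta,\qquad x_i^-+\ell_i-d\le v_i\le x_i^+-\ell_i+d .
$$
We claim that along any Lipschitz path in this set, almost everywhere,
$$
\Xi'=\Gamma\big(\langle v\rangle'+R\big),\qquad \mu\le\Gamma\le C\kappa,\qquad |R|\le C(\|\tilde v'\|+\|\ell'\|).\tag{11}
$$

Let $J=\{i:w_i\ne0\}$. Almost everywhere, $w_i'=0$ for $i\notin J$, and $x_i'=\pm\ell_i'$ for $i\in J$. Thus
$$
\Xi'=\sum_i\gamma_iv_i'+\sum_{i\in J}(\partial_{x_i}\Phi-\kappa\,\partial_{u_i}\Phi)\,x_i',
$$
where $\gamma_i=\partial_{x_i}\Phi$ for $i\notin J$ and $\gamma_i=\kappa\,\partial_{u_i}\Phi$ for $i\in J$. Put $\Gamma=\sum_i\gamma_i$.

If $J$ is empty, then (2) gives $\Gamma=2\Xi\ge2\mu$, and all coefficients are at most $C$ in size. Otherwise (10) gives $\Gamma\ge\kappa/C$, and all coefficients are at most $C\kappa$ in size. This proves (11).

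Write $\Delta$ for the difference between two states. Applying (11) to the straight segment between them gives
$$
|\Delta a|\le C\big(\|\Delta\tilde v\|+\|\Delta\ell\|+|\Delta\Xi|\big).\tag{12}
$$

*Step 2: The frequency is locked between resets.* By (6) and (11),
$$
\Xi'=\Gamma\big(g(\Xi)+R_1\big),\qquad |R_1|\le C_1(1+\|e\|),
$$
with $C_1$ independent of $A$ and $\kappa$. Take $A\ge8C_1/\mu$.

Call a maximal interval of values of $\Xi$ on which the sine in (4) is at most $-1/2$ a *trough*. Define a *crest* in the same way, with sine at least $1/2$. In a trough, $g(\Xi)\le-2C_1$, so $\Xi'\le K\|e\|-\mu C_1$.

Suppose that $\Xi$ climbs through a trough, and that no reset makes it jump upward to a value above the trough's lower end. On the final stretch $I$ of this passage, $\Xi$ stays in the trough and rises by flow at least the trough's length, which is at least $\mu h/6$. Lemma 1 then gives
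$$
\mu h/6+\mu C_1|I|\le K\varepsilon(1+|I|),
$$
which is false for small $\varepsilon$. So no such passage occurs. The symmetric statement holds for descending through a crest.

Troughs and crests recur with period $h$ in $\ln\Xi$. Hence $|\Delta\Xi|\le Ch$ on every reset-free interval $I$. Since $\|\tilde v'\|\le C+\|e\|$, (12) gives
$$
|\Delta(a\Xi)|\le C\Big(|I|+\int_I\|e\|+h\Big).\tag{13}
$$

*Step 3: The voltage differences approach their sharing values.* Define
$$
W=\tfrac12\|\tilde v-\tilde x^\star\|^2,\qquad E=W+a\,\Xi/\kappa .
$$
By (6) and (8), $W'\le-2\mu_1W+C/\kappa+C\|e\|$. Together with (13), this gives, on each reset-free interval,
$$
\Delta E\le\int_I\big(-2\mu_1W+C/\kappa+C\|e\|\big)+C\kappa^{-3}.\tag{14}
$$

Now consider a reset of IBR $i$ with $w_i=\nu\neq0$. Simultaneous resets are treated one at a time. The IBR is held at the limit indicated by the sign of $\nu$, so
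$$
\nu(v_i-x_i^\star)\ge|\nu|(\sigma/2-\delta).
$$
The reset leaves $x$ unchanged and produces
$$
\Delta W=-S_i\nu(v_i-x_i^\star-a)+\tfrac12S_i(1-S_i)\nu^2,\qquad \Delta a=-S_i\nu,\qquad \Delta\Xi=-\kappa\nu\hat\pi_i,
$$
where $\hat\pi_i$ is an intermediate value of $\partial_{u_i}\Phi$. The terms containing $a$ in $\Delta E$ combine to $a\nu(S_i-\hat\pi_i)$. By (9) and (10), for large $\kappa$,
$$
\Delta E\le-S_i|\nu|\big(\sigma/2-\delta-\varrho D-C/\kappa\big)\le-\tfrac12\mu S_i|\nu|.\tag{15}
$$

A full reset has $|\nu|=\kappa^{-2}$. For large $\kappa$, its decrease in (15) pays for the term $C\kappa^{-3}$ of the following reset-free interval. Any interval $I$ contains at most $n(1+|I|)$ other resets.

Sum (14) and (15), use $|E-W|\le C/\kappa$, and take $\varepsilon$ so small that $K\varepsilon\le1/\kappa$ in Lemma 1. For every interval $I$, with or without resets,
$$
\Delta W\le-2\mu_1\int_IW+\beta(1+|I|),\qquad \beta=C/\kappa .
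$$
On an interval where $W>\beta/\mu_1$, this gives $\Delta W\le\beta-\beta|I|$. Hence $W\le\beta/\mu_1$ at some time $s_0$, and $W\le\beta/\mu_1+\beta$ from then on.

Put $y=\frac12\ln(\Xi/p^\star)$. By (7), after $s_0$,
$$
|v_i-x_i^\star-y|\le\epsilon_1:=C\kappa^{-1/2}\qquad\text{for all }i.\tag{16}
$$
Increase $\kappa$ so that $\epsilon_1<\mu$ and $2\epsilon_1+h<\delta$.

*Step 4: The retreats stop.* A reset raises $\Xi$ only if it occurs at a lower limit. Just after such a reset, $v_i\le x_i^-+\delta\le x_i^\star-\mu$. After time $s_0$, (16) shows that it lands at $y<0$.

Every interval of length $h$ in $y$ contains a whole trough. Step 2 therefore gives
$$
y(s)\le\max\{y(s_1),0\}+h\qquad(s\ge s_1\ge s_0).\tag{17}
$$

Suppose that IBR $i$ finishes a retreat at a time $s_1>s_0$. Then $v_i(s_1)\le x_i^+-\delta$, so by (16)
$$
y(s_1)\le x_i^+-\delta-x_i^\star+\epsilon_1 .
$$
The right-hand side is positive by (9). Using (17) and then (16), we obtain
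$$
v_i(s)\le x_i^+-\delta+2\epsilon_1+h<x_i^+\qquad(s\ge s_1).
$$
The symmetric argument with crests gives $v_i(s)>x_i^-$. Thus IBR $i$ never retreats again, and eventually all IBRs remain in normal mode.

*Step 5: Convergence.* Lemma 2 now gives $Z\to0$ and $a'=f(a)+o(1)$. The function $a$ is bounded, and the zeros of $f$ are isolated. If $\liminf a<\limsup a$, choose a value between them at which $f\ne0$. Eventually this value can be crossed in only one direction, a contradiction.

Hence $a$ converges to some $a_\infty$. Then $x\to x^\star+a_\infty1_n$ and $\tilde\theta\to\theta^s(x^\star)$, which is a point of exact sharing. ∎

### C. Intuition on Parameter Selection

For local stability, $A$ must exceed the largest expected ratio $|Q|/P$, and $h$ must be less than twice the smallest expected slack. Theorem 2 uses much finer periods, and we have not optimized its constants.

The curve should be no steeper than necessary, because it amplifies clock errors. A clock mismatch $\Delta\omega$ between two IBRs gives, to first order, a reactive sharing error of $|g'|\,|\Delta\omega|/m$.

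Two features of communication-based control are lost. First, the frequency cannot be restored to its nominal value, since it carries the setpoints. Second, if sharing is infeasible, there is no steady state at all. The voltages remain contained, but we do not obtain the partial sharing of [1].

## V. Limits of Local Control

We now show that the two unusual features of the design, oscillation and discontinuity, are forced by its steady-state properties.

### A. Test Networks

Consider two IBRs with equal ratings, the same voltage limits of logarithmic width $D$, and the same controller. A *local controller* measures its own $(p,q)$ and sets its own $(\omega,V)$, with $V$ within the limits. Let $\mathcal R$ be the set of values $(\omega,V,p,q)$ at its equilibria.

A *test network* consists of a lossless line and two shunts, which may be inductive or capacitive:
$$
p_{1,2}=G_{1,2}V_{1,2}^2\pm bV_1V_2\sin\vartheta,\qquad q_{1,2}=B_{1,2}V_{1,2}^2-bV_1V_2\cos\vartheta.\tag{18}
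$$
Here $G_i,B_i,b>0$ and $|\vartheta|<\pi/2$. A steady state is a solution of (18) with $(\omega,V_i,p_i,q_i)\in\mathcal R$ for a common $\omega$.

**Lemma 3.** Any two triples $(V_i,p_i,q_i)$ with $p_i>0$ solve (18) on a test network, for every large $b$. The exact-sharing points of that network form a single family of the form (2). Their voltage ratio tends to $V_1/V_2$ as $b\to\infty$.

*Proof.* Take $\vartheta=0$, $G_i=p_i/V_i^2$, and $B_i=(q_i+bV_1V_2)/V_i^2$. Reactive sharing holds exactly when the voltage ratio is $\sqrt{B_2/B_1}$, which tends to $V_1/V_2$. Active sharing then determines $\sin\vartheta=O(1/b)$ uniquely. ∎

### B. The Curve Must Oscillate

**Theorem 3.** Fix $T>0$, $0<p_-<p_+$, and $0<\sigma\le D$. Suppose that a local controller has the following properties.

(i) Every steady state of every test network achieves exact sharing.

(ii) A steady state exists on every test network of slack $\sigma$ whose admissible sharing points all satisfy $p_-\le p\le p_+$ and $|q|\le Tp$.

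Then, on the part of $\mathcal R$ with $p>0$, the ratio $q/p$ is a function $\Lambda(\omega)$ of the frequency alone. It takes every value in $[-T,T]$ at least
$$
N=\Big\lceil\frac{\ln(p_+/p_-)}{2\sigma}\Big\rceil-1
$$
times with $p\in[p_-,p_+]$. Any continuous extension of $\Lambda$ to an interval has total variation at least $2TN$.

*Proof.* By Lemma 3, two points of $\mathcal R$ with the same $\omega$ and positive $p$ form a steady state of some test network. By (i), they have the same $(p,q)$. So $p$ and $q$ are functions of $\omega$.

Fix $c\in[-T,T]$, and choose $N$ disjoint intervals $[p_j,e^{2\sigma}p_j]$ in $[p_-,p_+]$. Apply Lemma 3 with $V_1=e^{D-\sigma}V_2$, with $V_2$ at its lower limit, and with both power pairs equal to $(p_j,cp_j)$. The resulting network has slack $\sigma$. Its admissible sharing points have $q=cp$ and $p\in[p_j,e^{2\sigma}p_j]$.

By (i) and (ii), one of these points occurs at some frequency $\omega_j$. The $\omega_j$ are distinct because the intervals are disjoint. Finally, the total variation of a continuous function equals the integral of its number of preimages [15]. ∎

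Our controller satisfies (i) and (ii) when $A>T$ and $h<2\sigma$, by Proposition 1 and the spacing of the zeros of $f$. Its variation over $[p_-,p_+]$ is $4A\ln(p_+/p_-)/h+O(A)$. With $A$ close to $T$ and $h$ close to $2\sigma$, this is asymptotically twice the lower bound as $\sigma\to0$.

The bound also shows that no curve of finite variation works for all positive slacks. The freedom left by voltage containment is therefore essential.

### C. Continuous Controllers Cannot Improve on the Worst Case of Droop

Let $\mathcal D=[p_-,p_+]\times[q_-,q_+]$, with $0<p_-<p_+$ and $q_-<q_+$. Call a local controller *continuous* if it has the form
$$
\dot\chi=F(\chi,p,q),\qquad (\omega,V)=O(\chi,p,q),
$$
with $F$ and $O$ continuous. We require that $\chi$ lie in a compact convex set $\mathcal K\subset\mathbb R^k$, and that $F$ lie in the tangent cone of $\mathcal K$ for all $(p,q)\in\mathcal D$. The order $k$ is arbitrary.

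**Theorem 4.** For every continuous local controller, every integer $M\ge2$, and every $\epsilon>0$, there is a test network with slack at least $D(1-1/M)-\epsilon$ that has a steady state with $|x_1-x_2|\le D/M$ and
$$
|p_1-p_2|\ge\frac{p_+-p_-}{M}\qquad\text{or}\qquad|q_1-q_2|\ge\frac{q_+-q_-}{M}.
$$

*Proof.* The argument is a variant of the Lebesgue covering theorem. Let $\mathcal Z\subset\mathcal K\times\mathcal D$ be the compact zero set of $F$, and let $\mathcal Z_\omega$ be its part with frequency $\omega$. We claim that, for some $\omega$, the set $\mathcal Z_\omega$ projects onto all of $[p_-,p_+]$ or onto all of $[q_-,q_+]$.

Suppose not. For each $\omega$, there is then an interior point $(\hat p,\hat q)$ of $\mathcal D$ such that $p\ne\hat p$ and $q\ne\hat q$ on $\mathcal Z_\omega$. By compactness, the same point works for nearby frequencies.

Take a partition of unity by hat functions $\beta_j(\omega)$ on a fine grid. One such point $(\hat p_j,\hat q_j)$ then works on the support of each $\beta_j$, and at most two hats are nonzero at any frequency. The map
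$$
\Psi=\sum_j\beta_j(\omega)\big(\operatorname{sgn}(p-\hat p_j),\ \operatorname{sgn}(q-\hat q_j)\big)
$$
is continuous on $\mathcal Z$. Its values lie on the sides and diagonals of $[-1,1]^2$, so it omits $z_0=(1/2,0)$. Moreover, $\Psi_1=\pm1$ when $p=p_\pm$, and $\Psi_2=\pm1$ when $q=q_\pm$.

Extend $\Psi$ continuously to $\mathcal K\times\mathcal D$. Write $z=(p,q)$, and let $\Pi$ denote Euclidean projection. By Brouwer's theorem, the map
$$
(\chi,z)\mapsto\big(\Pi_{\mathcal K}(\chi+F),\ \Pi_{\mathcal D}(z+z_0-\Psi)\big)
$$
has a fixed point. There $F$ lies in both the normal and the tangent cone of $\mathcal K$. So $F=0$, and the point belongs to $\mathcal Z$.

Also, $z_0-\Psi$ is normal to $\mathcal D$ at $z$. If its first component were positive, then $p=p_+$ and $\Psi_1=1$, which would make that component negative. The other three cases are the same. Thus $\Psi=z_0$, a contradiction, and the claim follows.

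Suppose that $\mathcal Z_\omega$ projects onto $[q_-,q_+]$; the other case is identical. Divide the log-voltage range into $M$ closed intervals of length $D/M$. For one of them, the corresponding values of $q$ form a compact set of measure at least $(q_+-q_-)/M$.

This gives two equilibria with the same frequency, with $|x_1-x_2|\le D/M$, and with $|q_1-q_2|\ge(q_+-q_-)/M$. Lemma 3 with large $b$ supplies the network and its slack. ∎

The bound cannot be improved. The droop law $\omega=\omega_{\rm nom}-mp$, $x=x^+-D(q-q_-)/(q_+-q_-)$ has, at its steady states in $\mathcal D$,
$$
p_1=p_2,\qquad |q_1-q_2|=(q_+-q_-)\,|x_1-x_2|/D .
$$
Theorem 4 does not assert that the poor steady state is stable. It shows that no continuous controller in this class has property 2 of Proposition 1.

## VI. Case Study

Take the limits $0.95\le V_i\le1.05$ and the network (18) with
$$
b=5,\qquad G_{1,2}=0.8e^{\mp0.04},\qquad B_{1,2}=5.4e^{\mp0.04}.
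$$
With $z=x_1-x_2-0.04$,
$$
p_{1,2}=V_1V_2(0.8e^{\pm z}\pm5\sin\vartheta),\qquad q_{1,2}=V_1V_2(5.4e^{\pm z}-5\cos\vartheta).
$$
Sharing requires $z=\vartheta=0$. Thus $q^\star/p^\star=1/2$, $\sigma\approx0.06$, and $\varrho=0$.

The form in Assumption 1(b) is
$$
V_1V_2\big(10\cos\vartheta\,\phi_1^2+1.6\cosh z\,\phi_1\psi_1+10.8\cosh z\,\psi_1^2\big),
$$
which is positive definite on the box for $|\vartheta|\le\pi/3$. The synchronous angle satisfies $\sin\vartheta=-0.16\sinh z$, so Assumption 1 holds.

The droop law $x_i=-0.05q_i$ gives $q\approx(0.25,\,0.52)$. The proposed controller with $A=1$ and $h=0.1$ has a steady state at $\ln\alpha_P=0.1(5/12-3)$, where
$$
V\approx(1.002,\,0.963),\qquad p_1=p_2\approx0.772,\qquad q_1=q_2\approx0.386 .
$$

At this point $g'\approx-54$. The linearized $(\vartheta,z)$ dynamics have negative trace and determinant $108(V_1V_2)^2m/\tau_v$, and the level mode is stable. The steady state is therefore stable for all $m,\tau_v>0$.

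With $m=1.57$ rad/s, as in [1], a clock mismatch of 1 ppm at 50 Hz gives a reactive sharing error of about $0.011$. Accurate oscillators are thus a real requirement of the method.

## VII. Conclusion

With impedance loads and ideal clocks, the voltage level left free by containment lets one frequency carry both power setpoints. Under the stated monotonicity, slack, and tuning conditions, a local controller then reaches exact active and reactive sharing from all admissible initial voltages and nearly synchronous angles. The oscillating curve is necessary, and continuous controllers with a compact convex invariant state set cannot exclude steady states with droop-sized errors. Mixed load models, and partial sharing when the limits make exact sharing infeasible, remain open.
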